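# The Distance from Expanded Permutahulls to Law Invariant Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagos, Espinoza, Moreno and Vielma gave an expanded permutahull that defines a distortion risk measure over affine random variables but has no distortion extension to all random variables. We determine how far such expansions lie from the classical measures. Our lower bounds cover every monotone, law invariant, translation invariant and positively homogeneous functional, even one chosen after the scenarios are seen. For $N\ge 8$ equally likely scenarios, the worst multiplicative gap between risk premiums lies between $\sqrt N/2$ and $\sqrt N$. For Gaussian scenarios in $\mathbb R^d$, we find the exact asymptotic distance from the epsilon scaling that estimates $\mathrm{CVaR}_\delta$ to this class. Here we assume that $\delta\to0$, that $\log N\le d^{1/3}$, and that $N\delta$ is at least of order $d\log\log(1/\delta)$. An asymptotically nearest measure is the sample CVaR at an explicitly inflated level.

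*Keywords:* Risk measures; Robust optimization; Stochastic dominance; Random polytopes

## 1. Introduction

On a uniform finite probability space, the uncertainty sets of distortion risk measures are the permutahulls (Bertsimas and Brown, 2009). Lagos et al. (2015) observed that an expanded permutahull still defines a distortion risk measure over the affine random variables if it stays inside the convex hull of the scenarios. Using exact integer programming, they found five planar scenarios for which such an expansion is not a permutahull. They also reported that expansions estimate the Gaussian Conditional Value-at-Risk (CVaR) well. Their example leaves open whether a suitably chosen classical measure always reproduces an expansion up to a small error. This paper determines the size of that error in two settings.

The first setting is that of arbitrary scenarios. Every expansion contained in the convex hull of $N$ scenarios is within a factor $\sqrt N$ of a permutahull, and a factor $\sqrt N/2$ can be unavoidable when $N\ge8$.

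The second setting, that of $N$ Gaussian scenarios in $\mathbb R^d$, gives our main result. Let $t$ be the upper $\delta$-quantile of the standard normal law and let $\kappa=d\log t/(N\delta)$. Suppose that $\delta\to0$, $\log N\le d^{1/3}$ and $\kappa=O(1)$. We measure errors uniformly over portfolios of unit variance. The distance from the expansion of Lagos et al. to the nearest monotone, law invariant, translation invariant and positively homogeneous functional is then asymptotic to

$$\frac{\operatorname{arccosh}(1+w)+\sqrt{w(w+2)}}{t},\qquad\text{where } we^w=\kappa/2 .$$

This is also the least error with which such a functional can reproduce the true $\mathrm{CVaR}_\delta$, even if it is chosen knowing both the sample and the distribution. The expansion itself has an error of smaller order. With probability tending to one, it satisfies the restricted axioms when $\limsup\kappa<1/e$.

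Both lower bounds come from two affine random variables that are ordered by first order stochastic dominance on the scenarios, while the expansion ranks them the other way. Kondor and Varga-Haszonits (2008) used the stronger, scenario-wise dominance to show that all coherent measures can be unstable in portfolio optimization. The estimation error of CVaR portfolios is studied by Lim et al. (2011) and Caccioli et al. (2015). Zhou and Yuan (2026) find efficient spectral measures for estimating portfolio weights in fixed dimension. Aichele et al. (2025) characterize coherent estimators and note that the Gaussian plug-in estimator is not monotone. Bartl and Mendelson (2023) control the empirical distributions of all Gaussian projections up to logarithmic factors. We know of no earlier lower bound on the uniform error that allows the risk measure to depend on the sample.

Our main tool adapts the second moment method of Montanari and Zhou (2022) for the projection pursuit problem studied by Bickel et al. (2018). Their inner bound concerns weak convergence to a fixed law of finite $\chi^2$ divergence when $N/d$ converges. We need to control every order statistic, for varying laws whose $\chi^2$ divergence may be infinite. The constant $1/e$ comes from the inradius of a Gaussian polytope, which Montanari et al. (2021) determined in the iterated limit where $N/d$ first converges and then grows. We reprove that estimate in our joint limit.

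Section 2 fixes notation and Section 3 treats arbitrary scenarios. Section 4 gives upper bounds for Gaussian scenarios, and Section 5 constructs the dominated pair. Section 6 states and proves the main theorem.

## 2. Notation and Background on Restricted Risk Measures

Let $\Omega=\{\omega^1,\dots,\omega^N\}\subseteq\mathbb R^d$, with $N\ge2$, carry the uniform distribution. A random loss is a vector $v\in\mathbb R^N$, with mean $\bar v$ and ordered entries $v_{[1]}\ge\dots\ge v_{[N]}$. Scalars are added to vectors coordinatewise. The space $\mathcal V$ of affine random variables consists of the vectors with $v_i=x'\omega^i+x_0$.

A risk measure is *coherent* if it is convex, positively homogeneous, translation invariant and monotone. It is a *distortion* risk measure if it is also law invariant and comonotone additive. We add "over $\mathcal V$" when the axioms are imposed only on $\mathcal V$.

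For weights $q_1\ge\dots\ge q_N$ that sum to one, let

$$\rho_q(v)=\sum_i q_iv_{[i]},\qquad \Pi_q=\operatorname{conv}\Big\{\sum_i q_{\pi(i)}\omega^i:\pi\text{ a permutation}\Big\}.$$

On $\mathcal V$ we have $\rho_q(v)=x_0+\max_{\omega\in\Pi_q}x'\omega$. The distortion risk measures over $\mathbb R^N$ are exactly the $\rho_q$ with $q\ge0$ (Bertsimas and Brown, 2009). One of them is

$$\mathrm{CVaR}_\beta(v)=\min_{r\in\mathbb R}\Big\{r+\frac1{N\beta}\sum_i(v_i-r)_+\Big\}.$$

The *epsilon scaling* of $\rho$ by $\epsilon\ge0$ is $\bar v+\epsilon(\rho(v)-\bar v)$. For $\epsilon>1$ it expands the permutahull and may have negative weights. We call $\rho_q$ *admissible* if $\Pi_q\subseteq\operatorname{conv}\Omega$, that is, if $\rho_q(v)\le\max v$ on $\mathcal V$. This holds exactly when $\rho_q$ is a distortion risk measure over $\mathcal V$ (Lagos et al., 2015).

**Definition 2.1.** *The class $\mathcal M$ consists of the functions $\rho:\mathbb R^N\to\mathbb R$ that are monotone, law invariant, translation invariant and positively homogeneous.*

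Convexity is not required, so $\mathcal M$ contains Value-at-Risk as well as all law invariant coherent measures. Write $u\preceq v$ if $u_{[i]}\le v_{[i]}$ for all $i$. Sorting both vectors shows that

$$u\preceq v\ \Longrightarrow\ \rho(u)\le\rho(v)\qquad\text{for all }\rho\in\mathcal M. \tag{1}$$

## 3. Arbitrary Scenarios

We say that $\rho$ is *within a factor $K$* of $\rho_q$ if

$$K^{-1}(\rho_q(v)-\bar v)\le\rho(v)-\bar v\le K(\rho_q(v)-\bar v)\qquad\text{for all }v\in\mathcal V.$$

**Theorem 3.1.**

1. *For every $\Omega$ and every admissible $\rho_q$, some distortion risk measure over $\mathbb R^N$ is within a factor $\sqrt N$ of $\rho_q$.*
2. *For every $N\ge8$ there are $\Omega\subseteq\mathbb R$ and an admissible epsilon scaling of $\mathrm{CVaR}_{1-1/N}$ such that no $\rho\in\mathcal M$ is within a factor $K<\sqrt N/2$ of it.*

*Proof.* For the first part let $b=1/N-q_N$. We may assume $b>1/N$, since otherwise $q\ge0$. The epsilon scaling of $\rho_q$ by $1/(Nb)$ has nonnegative weights and is within a factor $Nb$.

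The function $f(k)=\sum_{i\le k}(q_i-1/N)$ is concave, with $f(0)=0$ and $f(N-1)=b$. Hence $f(k)\ge bk/N$ for $k<N$. For $v\in\mathcal V$ with $\bar v=0$, summation by parts gives

$$\max v\ge\rho_q(v)=\sum_{k<N}f(k)(v_{[k]}-v_{[k+1]})\ge b\max(-v).$$

Applying this also to $-v$ gives $b^2\max v\le\rho_q(v)\le\max v$, and in particular $b\le1$. So the distortion risk measure $\bar v+b(\max v-\bar v)$ is within a factor $1/b$. Finally, $\min\{Nb,1/b\}\le\sqrt N$.

For the second part let $\lambda=N^{-1/2}$. Let $\Omega$ consist of $-1$, $\lambda$, and $N-2$ distinct points of $(0,1.1/N)$ with sum $1-\lambda$. Let $u$ be the vector of these scenarios, so that $\bar u=0$. Scaling $\mathrm{CVaR}_{1-1/N}$ by $\lambda(N-1)$ gives $\rho_q(v)=\bar v+\lambda(\bar v-\min v)$. It is admissible because $\rho_q(u)=\lambda=\max u$ and $\rho_q(-u)=\lambda^2\le\max(-u)$.

Since $1.1(1+\lambda)\le1.5$, comparing ordered entries shows that $u\preceq-\lambda u+1.5\lambda^2$. If $\rho\in\mathcal M$ is within a factor $K$, then (1) gives

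$$\lambda/K\le\rho(u)\le\lambda\rho(-u)+1.5\lambda^2\le K\lambda^3+1.5\lambda^2 .$$

Thus $(K\lambda)^2+1.5K\lambda\ge1$, which forces $K\lambda\ge1/2$. ∎

## 4. Gaussian Scenarios

Let $Z$ be standard normal, with law $\gamma$, density $\varphi$ and distribution function $\Phi$. Put $t_\beta=\Phi^{-1}(1-\beta)$ and $R_\beta=\mathbb E[Z\mid Z>t_\beta]$. We abbreviate $t=t_\delta$ and $D=d\log t$. The following is assumed in the rest of the paper.

**Assumption 4.1.** *The scenarios are independent samples of $\mathcal N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and $(N,d,\delta)$ runs through a sequence with*

$$\delta\to0,\qquad \log N\le d^{1/3},\qquad \kappa:=\frac{D}{N\delta}=O(1).$$

It follows that $d\to\infty$, $N/d\to\infty$ and $t^2\le2\log N$ eventually. Also $t^2\sim2\log(1/\delta)$. Constants $C$ may depend on the sequence but not on its index. "With high probability" means with probability tending to one.

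For $v_i=x'\omega^i+x_0$, let $\operatorname{sd}(v)=\sqrt{x'\Sigma x}$. The true $\mathrm{CVaR}_\delta$ of this loss is $\rho^*(v)=x'\mu+x_0+R_\delta\operatorname{sd}(v)$. Define

$$\operatorname{dist}(\rho_1,\rho_2)=\sup_{v\in\mathcal V\text{ nonconstant}}\frac{|\rho_1(v)-\rho_2(v)|}{\operatorname{sd}(v)} .$$

For measures given by uncertainty sets, this is the Hausdorff distance between the sets in the Mahalanobis norm. By affine invariance we take $\mu=0$ and $\Sigma=I$. If $G$ is the matrix with rows $(\omega^i)'$, the supremum can then be restricted to $v=Gx$ with $x\in S^{d-1}$.

We use two standard tail estimates.

**(T1)** As $s\to\infty$, the density of $s(Z-s)$ given $Z>s$ is $(1+o(1))e^{-y-y^2/(2s^2)}$, uniformly in $y\geq 0$. In particular $t(R_\delta-t)\to1$.

**(T2)** If $\beta=e^w\delta$ with $w=O(1)$, then $t-t_\beta$ and $R_\delta-R_\beta$ are both $(1+o(1))w/t$. Indeed, the derivatives of $t_\beta$ and $R_\beta$ in $\log\beta$ are $-\beta/\varphi(t_\beta)$ and $t_\beta-R_\beta$.

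Bernstein's inequality, symmetrization and contraction are used as in Boucheron et al. (2013).

### 4.1. Epsilon Scalings

Let $\widehat\rho_\epsilon$ be the epsilon scaling of $\mathrm{CVaR}_{1/2}$. The estimator proposed by Lagos et al. (2015) is $\widehat\rho=\widehat\rho_\epsilon$ with $\epsilon=R_\delta/R_{1/2}$.

**Lemma 4.2.** *There is a random variable $e_N=O_P(t\sqrt{d/N})$ such that $|\widehat\rho_\epsilon(Gx)-\epsilon R_{1/2}|\le e_N$ for all $x\in S^{d-1}$ and $0\le\epsilon\le R_\delta/R_{1/2}$.*

*Proof.* We have $\mathrm{CVaR}_{1/2}(v)-\bar v=\min_r\frac1N\sum_i|v_i-r|$. By symmetrization and contraction,

$$\mathbb E\sup_{x\in S^{d-1},\,|r|\le2}\Big|\frac1N\sum_i|x'\omega^i-r|-\mathbb E|Z-r|\Big|\le C\sqrt{d/N}.$$

The function $\mathbb E|Z-r|$ has minimum $R_{1/2}<1$ at $r=0$ and is at least $2$ at $r=\pm2$. By convexity, with high probability all empirical minimizers lie in $[-2,2]$. The lemma follows because the mean scenario has norm $O_P(\sqrt{d/N})$ and $R_\delta\sim t$. ∎

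### 4.2. Sample CVaR

**Proposition 4.3.** *Let $\beta\asymp\delta$, and define $\theta>0$ by $2N\beta(\cosh\theta-1)=D$. With high probability, uniformly in $x\in S^{d-1}$,*

$$e^{-\theta}-1-\theta-o(\theta)\le t\big(\mathrm{CVaR}_\beta(Gx)-R_\beta\big)\le e^{\theta}-1+\theta+o(\theta).$$

*Proof.* Note that $\theta=O(1)$. Let

$$S(x,y)=t\sum_i(x'\omega^i-t_\beta-y/t)_+,\qquad n(y)=\mathbb ES(x,y).$$

Fix a constant $A$. For $|y|\le A$, (T1) and (T2) give $n(y)=(1+o(1))N\beta e^{-y}$.

*A single point.* Conditioned on being positive, a summand of $S$ has a log-concave density and mean $m=1+o(1)$. Its survival function therefore crosses that of the exponential law with mean $m$ once, from above. So it is dominated by that law in convex order, and $\log\mathbb Ee^{\lambda S}\le n\lambda/(1-\lambda m)$ for all $\lambda<1/m$. Chernoff's bound yields

$$\mathbb P\big(|\sqrt S-\sqrt n|>z\big)\le2e^{-z^2/m}. \tag{2}$$

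*All points.* Give $S^{d-1}\times[-A,A]$ the metric $\max\{t\|x-\tilde x\|,|y-\tilde y|\}$. For $j\ge0$ take a net $T_j$ of radius $2^{-j}/\log t$ with $\log|T_j|\le(1+o(1))D+2jd$. By (2), with high probability $|\sqrt S-\sqrt n|\le(1+o(1))\sqrt D$ throughout $T_0$.

Consider two points at distance at most $\eta\le1$, and let $\Delta$ be the difference of their $i$th summands. Put $X=x'\omega^i$ and $\tilde X=\tilde x'\omega^i$. Then $\Delta=0$ unless $X$ or $\tilde X$ exceeds $t_\beta-A/t$. If $X$ does, regressing $\tilde X$ on $X$ gives $|\Delta|\le\eta(X/t+|Z|+1)$ with $Z$ independent of $X$. The other case is symmetric. Hence

$$\mathbb E[e^{|\Delta|/\eta};\Delta\ne0]\le C\beta.$$

By Bernstein's inequality, the increment of $S-n$ exceeds $C\eta(\sqrt{N\beta z}+z)$ in absolute value with probability at most $2e^{-z}$. Apply this with $z=C(j+1)D$ to all links between $T_j$ and $T_{j+1}$, and sum over $j$. Since $D=O(N\beta)$, with high probability $S-n$ differs everywhere from its value at a nearest point of $T_0$ by $o(\sqrt{N\beta D})$.

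With $\nu=\sqrt{D/(N\beta)}=2\sinh(\theta/2)\asymp\theta$, we conclude that uniformly

$$(e^{-y/2}-\nu)_+^2-e^{-y}-o(\theta)\le\frac{S-n}{N\beta}\le(e^{-y/2}+\nu)^2-e^{-y}+o(\theta). \tag{3}$$

*Minimization.* We have $t(\mathrm{CVaR}_\beta(Gx)-R_\beta)=\min_yJ(y)$, where $J(y)=y+(S(x,y)-n(0))/(N\beta)$ is convex. The function $\mathbb EJ$ and its derivative vanish at $0$, and its second derivative is $(1+o(1))e^{-y}$ on $[-A,A]$. Thus $\mathbb EJ(y)=(1+o(1))(y-1+e^{-y})$ there.

Fix a large constant $B$ and take $A\ge B\sup\sqrt\theta$. For $|y|\le B\sqrt\theta$, (3) gives

$$y-1+(e^{-y/2}-\nu)_+^2-o(\theta)\le J(y)\le y-1+(e^{-y/2}+\nu)^2+o(\theta).$$

At $y=\theta$ the right side is $e^\theta-1+\theta+o(\theta)$, which proves the upper bound. Apart from its error term, the left side is convex, with minimum $e^{-\theta}-1-\theta$ at $y=-\theta$. It is also at least $y-1+e^{-y}-2\nu e^{-y/2}$, which exceeds $e^\theta-1+2\theta$ at $y=\pm B\sqrt\theta$ when $B$ is large. So $J$ attains its minimum in this interval, and the lower bound follows. ∎

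## 5. Stochastic Dominance between Projections

### 5.1. Projections with a Prescribed Law

Write $\|\cdot\|_b$ for the norm of $L^b(\gamma)$, and $f_j$ for the coefficients of $f$ in the orthonormal Hermite basis. Let $0<r_*<1$ and $f\in L^{1+r_*}(\gamma)$, and let $X,\tilde X$ be standard normal with correlation $r\in[-r_*,r_*]$. Mehler's formula and the hypercontractive inequality of Nelson (1973) state that

$$\mathbb Ef(X)f(\tilde X)=\sum_{j\ge0}f_j^2r^j,\qquad\sum_{j\ge0}f_j^2r_*^j\le\|f\|_{1+r_*}^2. \tag{4}$$

Put $H=\sqrt{\log t}$.

**Lemma 5.1.** *Fix $\eta,r_1\in(0,1)$ and let $r_0=1-t^{\eta-2}$. Let $P$ be a law with mean zero and density $p$ with respect to $\gamma$, and let $h=\min\{p,e^H\}$. Suppose that:*

*(P1) the quantities $N\|p-1\|_{1+r_1}^2$, $N\|h-1\|_{1+r_0}^2$ and $N\,\mathbb E_P(\log p-H)_+$ are $o(d)$;*

*(P2) a sample $X_1,\dots,X_N$ from $P$ satisfies $\sum_i\log p(X_i)\le(1-\eta)D$ with high probability.*

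*If $B\subseteq\mathbb R^N$ is Borel and $P^N(B)\to1$, then with high probability $Gx\in B$ for some $x\in S^{d-1}$.*

*Proof.* Let $L(v)=\prod_ip(v_i)$. By (P2), the last part of (P1) and Markov's inequality, we can shrink $B$, keeping $P^N(B)\to1$, so that on $B$

$$L(v)\le t^{(1-\eta)d}\qquad\text{and}\qquad L(v)\le e^{r_1^2d/8}\prod_ih(v_i).$$

Let $I$ be the average of $(L\mathbf 1_B)(Gx)$ over the sphere. Then $\mathbb EI=P^N(B)\to1$. Since $\mathbb P(I>0)\ge(\mathbb EI)^2/\mathbb EI^2$, it suffices to prove $\mathbb EI^2\le1+o(1)$.

We have $\mathbb EI^2=\mathbb EK(r)$. Here $r=x'\tilde x$ for independent uniform unit vectors, and $K(r)$ is the expectation over $G$ of $(L\mathbf 1_B)(Gx)(L\mathbf 1_B)(G\tilde x)$. The beta distribution of $r^2$ satisfies

$$\mathbb P(|r|>a)\le(1-a^2)^{(d-1)/2},\qquad\mathbb Ee^{\lambda r^2}\le(1-2\lambda/d)^{-1/2}\quad(0\le\lambda<d/2).$$

We split the expectation into three ranges.

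If $|r|\le r_1$, we use that the first Hermite coefficient of $p$ vanishes. By (4),

$$K(r)\le\big(1+(r/r_1)^2\|p-1\|_{1+r_1}^2\big)^N\le e^{o(d)r^2}.$$

This range contributes at most $1+o(1)$.

If $r_1<|r|\le r_0$, then (4) and $0\le\mathbb E_\gamma h\le1$ give

$$K(r)\le e^{r_1^2d/4}\big(1+\|h-1\|_{1+r_0}^2\big)^N=e^{r_1^2d/4+o(d)}.$$

This range has probability at most $e^{-r_1^2(d-1)/2}$, so it contributes $o(1)$.

If $|r|>r_0$, then $K(r)\le t^{(1-\eta)d}$. This range has probability at most $(2t^{\eta-2})^{(d-1)/2}$, so it also contributes $o(1)$. ∎

To check (P1) we will use that $\beta\asymp\delta$ implies $\beta\le Ce^{-t^2/2}$, and hence

$$\beta^{2/(1+r_0)}\le C\beta e^{-t^\eta/4}. \tag{5}$$

The first application concerns the inradius $r_\Omega=\min_{x\in S^{d-1}}\max_ix'\omega^i$. Compare Montanari et al. (2021).

**Corollary 5.2.** *If $\kappa\to\kappa_0>0$, then $t(r_\Omega-R_\delta)\to-1-\log\kappa_0$ in probability. If $\kappa\to0$, then $t(r_\Omega-R_\delta)\ge1-o_P(1)$.*

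*Proof.* We have $\max v\ge\mathrm{CVaR}_\beta(v)$. For $\kappa\to0$, apply Proposition 4.3 and (T2) with $\beta=\delta/e$. For $\kappa_0>0$, fix $\theta$ and apply them with $\beta=\kappa\delta/(2\cosh\theta-2)$. This gives

$$t(r_\Omega-R_\delta)\ge-\log\kappa_0+\log(2\cosh\theta-2)+e^{-\theta}-1-\theta-o_P(1).$$

Letting $\theta\to\infty$ proves the lower bound.

For the upper bound, fix $\eta<1/2$ and let $\beta=(1-2\eta)\kappa\delta$, so that $N\beta=(1-2\eta)D$. Let $P$ be the law of $Z-m$ given $Z\le t_\beta$, where $m=O(t\beta)$ is the conditional mean. Its density is

$$p(z)=(1-\beta)^{-1}e^{-mz-m^2/2}\,\mathbf 1\{z\le t_\beta-m\}.$$

Since $m<0$, this density is bounded, and $h=p$ eventually. Also $\|p-1\|_b\le C(\beta^{1/b}+t\beta)$ for $1\le b\le2$. With (5), this gives (P1) for $r_1=1/4$. Moreover, $\sum_i\log p(X_i)\le(1+o(1))N\beta+O_P(|m|\sqrt N)$, which gives (P2).

By Lemma 5.1, $r_\Omega\le t_\beta+|m|$ with high probability. Now use (T1) and (T2), and let $\eta\to0$. ∎

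### 5.2. Stretching and Contracting the Tail

Dominance must hold at every rank, including the extreme ones. The next lemma provides the necessary margin at a small cost. Let $\tau=10\log N/N$ and $u^\circ=\min\{u,1-u\}$, and define probability densities on $[0,1]$ by

$$g_\pm(u)=1\pm\operatorname{sign}(u-\tfrac12)\min\{1,\sqrt{\tau/u^\circ}\}.$$

They satisfy $0\le g_\pm\le2$ and $\int(g_\pm-1)^2\le C\log^2N/N$. Let $u_i$ be the point of $[\tau,1-\tau]$ nearest to $i/(N+1)$.

**Lemma 5.3.** *With high probability, a sample $U$ of size $N$ from $g_+$ satisfies $U\succeq(u_1,\dots,u_N)$. For $g_-$ the reverse relation holds with high probability.*

*Proof.* By symmetry we only treat $g_+$. This density vanishes on $[0,\tau]$, so ranks with $u_i=\tau$ cause no failure. For the other ranks put $u=u_i$. A failure at the $i$th smallest entry requires at least $i\ge Nu$ entries below $u$.

The number of such entries is binomial. Its mean is $N(u-2\sqrt{\tau u^\circ}+\tau)\le Nu-N\sqrt{\tau u^\circ}$, and its variance is at most $2Nu^\circ$. Bernstein's inequality bounds the failure probability by $e^{-N\tau/5}=N^{-2}$. A union bound finishes the proof. ∎

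**Proposition 5.4.** *Let $\beta\asymp\delta$, fix $\eta\in(0,1/2)$, and define $\vartheta>0$ by $2N\beta(\cosh\vartheta-1)=(1-2\eta)D$. There are numbers $c_\pm=t_\beta\pm(1+o(1))\vartheta/t$ such that, with high probability, some $x_+,x_-\in S^{d-1}$ satisfy*

$$e^{\vartheta}(Gx_--c_-)\preceq e^{-\vartheta}(Gx_+-c_+).$$

*Proof.* We treat $\sigma=e^{\vartheta}$ and $\sigma=e^{-\vartheta}$ together. Put $s=t_\beta$, and note that $\vartheta=O(1)$ and $N\beta\vartheta^2\asymp D$.

*Step 1: a law with a rescaled tail.* Let $\ell=\varphi/\Phi$ and define $a$ by $\ell(a)=\ell(s)/\sigma$. Put $c=\Phi(s)/\Phi(a)$. Since $(\log\ell)'(z)=-z-\ell(z)$, we have

$$a=s+(1+o(1))\frac{\log\sigma}t,\qquad\log c=-\int_s^a\ell=O(\beta\vartheta).$$

Let $Y$ have Lebesgue density $c\varphi(z)$ for $z\le a$, and the density of $a+\sigma(Z-s)$ for $z>a$. The two pieces have masses $1-\beta$ and $\beta$. They agree at $a$ by the choice of $a$.

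On $(-\infty,a]$, the densities of $Y$ and $a+\sigma(Z-s)$ have equal mass. The logarithm of their ratio is a quadratic that vanishes at $a$, so they cross exactly once to the left of $a$. Comparing their left tails shows that the quantile function $Q$ of $Y$ satisfies

$$Q(u)\ge a+\sigma(\Phi^{-1}(u)-s)\quad\text{for all }u\in(0,1)\text{ if }\sigma>1, \tag{6}$$

with the reverse inequality if $\sigma<1$. Direct integration gives

$$\mathbb EY=\beta\big[a+\sigma(R_\beta-s)-R_\beta/\sigma\big]=O(t\beta\vartheta).$$

The density of $Y$ with respect to $\gamma$ is $p_Y=ce^\Lambda$, where

$$\Lambda(z)=\frac{\sigma a-s}{t}\,\xi+\frac{\sigma^2-1}{2t^2}\,\xi^2,\qquad\xi=\frac{t(z-a)_+}\sigma .$$

Here $(\sigma a-s)/t=(1+o(1))(\sigma-1)$. Given $Y>a$, the variable $\xi$ has density $(1+o(1))e^{-s\xi/t-\xi^2/(2t^2)}$.

We claim that

$$\mathbb E\log p_Y(Y)=(1+o(1))\,\beta\,(\sigma+\sigma^{-1}-2). \tag{7}$$

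Since $\mathbb E[1/p_Y(Y)]=1$, the left side equals $\mathbb E\psi(\log p_Y(Y))$ with $\psi(y)=y-1+e^{-y}$. The event $Y\le a$ contributes $O(\beta^2\vartheta^2)$.

On the event $Y>a$, divide by $(\sigma-1)^2$ and pass to a subsequence along which $\sigma$ converges. We have $\psi(y)\le y^2\max\{1,e^{-y}\}$. Both the density of $\xi$ and its product with $e^{-\Lambda}$ are at most $Ce^{-\xi/C}$, so dominated convergence applies. For a standard exponential variable $E$ we have $\mathbb E\psi((\sigma-1)E)=\sigma+\sigma^{-1}-2$. This proves (7).

*Step 2: adding the margin and centering.* Let $U$ have density $g=g_+$ if $\sigma>1$ and $g=g_-$ otherwise. Let $P$ be the law of $Q(U)-m$, where $m=\mathbb EQ(U)$. Put

$$\zeta=t\beta\vartheta+\frac{\log N}{\sqrt N}.$$

Since $\mathbb EY^2\le C$, the Cauchy–Schwarz inequality gives $|m|\le C\zeta$. Assumption 4.1 gives $N\zeta^2\le C(t^2\delta D+d^{2/3})$ and $t\le Cd^{1/6}$. As $e^{2H}\le t^{1/2}$ eventually, we obtain

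$$e^{2H}N\zeta^2=o(d),\qquad t\zeta=o(\vartheta). \tag{8}$$

Let $P_0$ be the law of $Y-m$ and $p_0$ its density with respect to $\gamma$. From now on, $g$ also denotes its composition with the distribution function of $P_0$. Then $P$ has density $p=gp_0$, and

$$\log p_0=\Lambda_0+\Lambda_1,\qquad\Lambda_0(z)=\log c-mz-m^2/2,\qquad\Lambda_1(z)=\Lambda(z+m).$$

The function $\Lambda_1$ vanishes to the left of $a-m=t+O(1/t)$, and $|\Lambda|\le C\vartheta(\xi+\xi^2/t^2)$. By (T1), under both $\gamma$ and $P_0$,

$$\mathbb E\Lambda_0^2\le C\zeta^2,\qquad\mathbb E|\Lambda_1|^b\le C\beta\vartheta^b\quad(1\le b\le4). \tag{9}$$

The conditional density of $\xi$ also shows that $\mathbb E_{P_0}p_0^\alpha\le C$ for some constant $\alpha>0$. Finally, $\mathbb E_{P_0}(g-1)^2\le C\zeta^2$.

*Step 3: condition (P1).* Let $r_1=\min\{1/4,\alpha/6\}$. Hölder's inequality gives $\|p_0f\|_{1+r_1}\le C\|f\|_{L^{3/2}(P_0)}$ for every $f$. Since

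$$|p-1|\le p_0|g-1|+(1+p_0)|\log p_0|,$$

(9) yields $\|p-1\|_{1+r_1}\le C(\zeta+\vartheta\beta^{2/3})$. Hence $N\|p-1\|_{1+r_1}^2\le C(N\zeta^2+D\beta^{1/3})=o(d)$.

Next,

$$|h-1|\le|g-1|\min\{p_0,e^H\}+e^H|\log p_0|.$$

The first term has squared $L^2(\gamma)$ norm at most $Ce^H\zeta^2$. By (5), (8) and (9),

$$N\|h-1\|_{1+r_0}^2\le Ce^{2H}\big(N\zeta^2+De^{-t^\eta/4}\big)=o(d).$$

Lastly, $\log g\le H/3$ eventually, so $(\log p-H)_+\le\Lambda_0^2+27\Lambda_1^4/H^3$. Since $P\le2P_0$,

$$N\,\mathbb E_P(\log p-H)_+\le C(N\zeta^2+D/H^3)=o(d).$$

*Step 4: condition (P2).* Write

$$\mathbb E_P\log p=\mathbb E_{P_0}[g\log g]+\mathbb E_{P_0}[(g-1)\log p_0]+\mathbb E_{P_0}\log p_0 .$$

The first term is $O(\zeta^2)$, and the second is $O(\zeta^2+\zeta\vartheta\sqrt\beta)$. The third equals $\mathbb E\log p_Y(Y)+m^2/2-m\,\mathbb EY$. By (7), (8) and the definition of $\vartheta$,

$$N\,\mathbb E_P\log p=(1-2\eta+o(1))D.$$

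The inequality $g\log^2g\le(g-1)^2$ and (9) give $N\,\mathbb E_P\log^2p=O(D)$. Chebyshev's inequality now gives (P2).

*Step 5: conclusion.* Let $z=(\Phi^{-1}(u_i))_{i\le N}$. By Lemma 5.3 and (6), with high probability a sample $X$ from $P$ satisfies $(X+m-a)/\sigma\succeq z-s$ if $\sigma>1$. It satisfies the reverse relation if $\sigma<1$. Let $c_\pm$ be the two values of $a-m$, which have the required form by (8). Applying Lemma 5.1 to each law gives unit vectors with

$$e^{\vartheta}(Gx_--c_-)\preceq z-s\preceq e^{-\vartheta}(Gx_+-c_+).\qquad∎$$

## 6. Restricted versus Unrestricted Risk Measures

Let $w>0$ solve $we^w=\kappa/2$, and put

$$\Psi(\kappa)=\operatorname{arccosh}(1+w)+\sqrt{w(w+2)} .$$

The infima below are taken after the sample is drawn.

**Theorem 6.1.** *Under Assumption 4.1 the following hold.*

1. *We have*
$$\inf_{\rho\in\mathcal M}\operatorname{dist}(\rho,\rho^*)=(1+o_P(1))\frac{\Psi(\kappa)}t,$$
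*and the sample $\mathrm{CVaR}_{e^w\delta}$ attains this value.*

2. *The epsilon scaling $\widehat\rho$ satisfies $\operatorname{dist}(\widehat\rho,\rho^*)=O_P(t\sqrt{d/N})=o_P(\Psi(\kappa)/t)$. Consequently*
$$\inf_{\rho\in\mathcal M}\operatorname{dist}(\rho,\widehat\rho)=(1+o_P(1))\frac{\Psi(\kappa)}t,$$
*and $\mathrm{CVaR}_{e^w\delta}$ again attains this value.*

3. *With high probability, $\widehat\rho$ is admissible if $\limsup\kappa<1/e$ and is not admissible if $\liminf\kappa>1/e$. The infimum of $\operatorname{dist}(\rho,\rho^*)$ over all coherent risk measures over $\mathcal V$ is*
$$\frac{(1+\log\kappa)_++o_P(1)}t,$$
*and an admissible epsilon scaling of $\mathrm{CVaR}_{1/2}$ attains this value.*

*Proof.* Let $\beta=e^w\delta$ and $\theta=\operatorname{arccosh}(1+w)$. Then $D/(N\beta)=2(\cosh\theta-1)$ and $\Psi(\kappa)=\theta+\sinh\theta\asymp\sqrt\kappa$.

For the first part, (T2) gives $t(R_\delta-R_\beta)=\cosh\theta-1+o(\theta)$. Subtracting this from the bounds of Proposition 4.3 gives, with high probability,

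$$t\,|\mathrm{CVaR}_\beta(Gx)-R_\delta|\le\theta+\sinh\theta+o(\theta)\qquad\text{for all }x\in S^{d-1}.$$

Conversely, fix $\eta$ and work on the event of Proposition 5.4. Let $\rho\in\mathcal M$ and $E=\operatorname{dist}(\rho,\rho^*)$. By (1),

$$e^{\vartheta}(R_\delta-E-c_-)\le e^{-\vartheta}(R_\delta+E-c_+).$$

Since $t(R_\delta-t_\beta)=1+w+o(1)$, this rearranges to

$$tE\ge(1+o(1))\big(\vartheta+\cosh\theta\,\tanh\vartheta\big),$$

where the error term does not depend on $\rho$. We have $\sinh(\vartheta/2)=\sqrt{1-2\eta}\,\sinh(\theta/2)$. Concavity of $\operatorname{arcsinh}$ and $\tanh$ therefore gives $tE\ge(\sqrt{1-2\eta}-o(1))\Psi(\kappa)$. As $\eta$ is arbitrary, the first part follows.

The second part follows from Lemma 4.2 and the triangle inequality, because

$$\frac{t\sqrt{d/N}}{\Psi(\kappa)/t}\asymp t^2\sqrt{\delta/\log t}\to0 .$$

For the third part, pass to subsequences along which $\kappa$ converges. Since $te_N\to0$ in probability, Lemma 4.2 and Corollary 5.2 give both admissibility statements. Any coherent measure over $\mathcal V$ satisfies $\rho(Gx)\le\max(Gx)$, so its distance from $\rho^*$ is at least $(R_\delta-r_\Omega)_+$. Conversely, choose $\epsilon$ with $\epsilon R_{1/2}=\min\{R_\delta,r_\Omega\}-e_N$, which is positive with high probability. Then $\widehat\rho_\epsilon$ is admissible, and its distance from $\rho^*$ is at most $(R_\delta-r_\Omega)_++2e_N$. Corollary 5.2 completes the proof. ∎

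The lower bound uses the axioms of monotonicity and law invariance only through (1). So when $\limsup\kappa<1/e$, with high probability $\widehat\rho$ is monotone and law invariant over $\mathcal V$ and yet violates first order stochastic dominance within $\mathcal V$.

**Example 6.1.** If $\kappa=1/3$, then $w\approx0.144$ and $\Psi(\kappa)\approx1.09$. With high probability $\widehat\rho$ is admissible, and its error is $o_P(1/t)$. Every member of $\mathcal M$ has error at least about $1.09/t$. This exceeds the entire difference $R_\delta-t\sim1/t$ between CVaR and Value-at-Risk.

As $\kappa\to0$ we have $\Psi(\kappa)\sim2\sqrt\kappa$, which gives the following.

**Corollary 6.2.** *If Assumption 4.1 holds and $\kappa\to0$, then $\widehat\rho$ is admissible with high probability, and*

$$\inf_{\rho\in\mathcal M}\operatorname{dist}(\rho,\widehat\rho)=(1+o_P(1))\sqrt{\frac{d\,\log\log(1/\delta)}{N\delta\,\log(1/\delta)}} .$$

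These constants are asymptotic, and we make no claim about their accuracy at levels such as $\delta=0.01$. We have not tried to optimize the condition $\log N\le d^{1/3}$.
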